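# ON THE ORDER OF CONVERGENCE OF SAFEGUARDED RANK-ONE SECANT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We disprove, for $n\ge4$, Gay's conjecture that Broyden's method with projected updates has R-order at least $2^{1/(n+1)}$. Consider a $C^2$ system in $n\ge 2$ unknowns with a regular zero at which the second derivative is generic. There are open sets of initial data, arbitrarily near the zero and its Jacobian, from which *all* rank-one secant methods with a given angle tolerance have the same R-order $\beta_n<3^{1/2n}$. This remains true if the tolerance is a power $\gamma<1$ of the ratio of successive residuals. For $\gamma=1$ we give an update which attains the order of the sequential secant method without any independence assumption. For the tolerance $\|x^{k+1}-x^k\|^\theta$ we determine the logarithm of the best possible order within a factor of two for every $\theta\ge0$, and exactly for $\theta\ge\theta_n\sim(\ln n)^2/n$.

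**Key words:** Nonlinear systems, Broyden's method, projected updates, angle condition, order of convergence.

**AMS:** 65H10

---

## 1. Introduction

A rank-one secant method for $n$ nonlinear equations is specified by the choice of a vector $z_k$ at each iteration. Broyden [1] takes the last step as $z_k$. His method converges locally [2], and Gay [4] showed that its R-order is at least $2^{1/2n}$. The sequential secant method takes $z_k$ orthogonal to the $n-1$ preceding steps. If the steps stay in general position, its R-order is at least the positive root $\tau_n$ of

$$t^{n+1}=t^n+1,$$

but otherwise it may fail (see [13]). Since $\ln\tau_n\sim(\ln n)/n$, the corresponding iteration counts differ by an unbounded factor.

The usual remedy is to keep the cosine of the angle between $z_k$ and the step above a tolerance $\sigma$. Gay and Schnabel [5] do this by restarting their projected update, and Gay conjectured that the resulting method is $(n+1)$-step Q-quadratically convergent, with R-order at least $2^{1/(n+1)}$ (see [4], [11]). Martínez [11] considered the class of all updates with such a tolerance. For the method of [5] he proved an order higher than the conjectured one, on the assumption that a restart never occurs before $n$ steps are complete.

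Here we ask how much order can be gained by *any* choice of $z_k$ that respects a tolerance.

With a fixed tolerance, little can be gained. If the steps are in general position, every choice has order at least $\tau_n$, including Broyden's (Section 3). On the other hand, for generic systems there are open sets of initial data from which every choice has order exactly $\beta_n$, the positive root of

$$t^{2n+1}=2t+1$$

(Section 4). This holds even if $z_k$ is chosen with full knowledge of the system, and it refutes Gay's conjecture for $n\ge4$. In Sections 5 and 6 we find how fast the tolerance must vanish for the order $\tau_n$ to be recovered. For $n=100$, doubling the number of correct digits takes about 126 steps at order $\beta_n$ and about 21 at order $\tau_n$.

Among earlier works, Mannel [9], [10] observed numerically that Broyden's steps line up along one direction and appear to have a Q-order greater than one. Schuller [14] studied the order of quasi-Newton minimization methods under an independence hypothesis. Griewank, Schlenkrich and Walther [6] obtained $\tau_n$ without such a hypothesis, for an update that needs derivatives. Tolerances that depend on the residual were used for Anderson acceleration in [3].

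## 2. Preliminary results

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $u_1,\dots,u_n$ are the coordinate vectors. Let $A$ be an open ball with centre $x^*$. We assume

$$F:A\to R^n\ \text{ is of class } C^1,\qquad F(x^*)=0,\tag{2.1}$$

$$J(x^*)\ \text{ is non-singular, where } J=F',\tag{2.2}$$

$$\|J(x)-J(y)\|\le M\|x-y\|\quad\text{for } x,y\in A.\tag{2.3}$$

Write $F_k=F(x^k)$ and $y_k=F_{k+1}-F_k$. Starting from $(x^0,B_0)$, the methods are given by

$$B_ks_k=-F_k,\qquad x^{k+1}=x^k+s_k,\tag{2.4}$$

$$B_{k+1}=B_k+(y_k-B_ks_k)c_k^t=B_k+F_{k+1}c_k^t,\qquad c_k=z_k/z_k^ts_k.\tag{2.5}$$

Thus $B_{k+1}s_k=y_k$. We put

$$e_k=\|x^k-x^*\|,\qquad \hat s_k=\frac{s_k}{\|s_k\|},\qquad \rho_k=\frac{\|F_{k+1}\|}{\|F_k\|},\qquad \sigma_k=\frac{|z_k^t\hat s_k|}{\|z_k\|}=\frac1{\|c_k\|\,\|s_k\|}.$$

The class of [11] is defined by $\sigma_k\ge\sigma>0$, and it contains the method of Gay and Schnabel. The R-order of a sequence converging to $x^*$ is $\liminf|\ln e_k|^{1/k}$. It is infinite if the iteration stops at $x^*$.

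A *rule* is a deterministic procedure that computes $z_k$ from $x^0,B_0,F_0,\dots,F_{k+1}$. A rule *guarantees the order $t$* if for every $L\ge1$ there is $\delta>0$ with the following property. Whenever (2.1)–(2.3) hold, $A$ has radius at least $1/L$, and

$$M,\ \|J(x^*)\|,\ \|J(x^*)^{-1}\|\le L,\qquad e_0,\ \|B_0-J(x^*)\|\le\delta,$$

the iteration is well defined and converges to $x^*$ with R-order at least $t$.

For given $z_k$, multiplying $F$ and all the $B_k$ on the left by $J(x^*)^{-1}$ leaves the iterates unchanged and alters $\rho_k$ by a bounded factor. In the estimates we may therefore suppose that $x^*=0$ and $J(0)=I$. With $D_k=B_k-I$ and $\nu_k=y_k-s_k$ we then have

$$F_k=-(I+D_k)s_k,\qquad F_{k+1}=\nu_k-D_ks_k,\qquad \|\nu_k\|\le M\max\{e_k,e_{k+1}\}\|s_k\|,\tag{2.6}$$

$$D_{k+1}=D_k(I-s_kc_k^t)+\nu_kc_k^t.\tag{2.7}$$

Since $x^{k+1}=B_k^{-1}(D_kx^k+x^k-F_k)$, we also have:

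$$\text{if } \|D_k\|\le\tfrac14 \text{ and } Me_k\le\tfrac14,\ \text{ then }\ e_{k+1}\le \tfrac12e_k\ \text{ and }\ \tfrac12e_k\le\|s_k\|\le2e_k.\tag{2.8}$$

Our main tool is a recursion for the polynomials

$$P_k(\lambda)=\det(\lambda I-D_k)=\sum_{i=0}^nP_{k,i}\lambda^{n-i},\qquad V_k(\lambda)=R_k(\lambda)F_k=\sum_{i=0}^{n-1}V_{k,i}\lambda^{n-1-i},$$

where $R_k(\lambda)$ is the adjugate of $\lambda I-D_k$. Note that $V_{k,0}=F_k$. We set $V_{k,n}=0$.

**Lemma 2.1.** *For any choice of $z_k$,*

$$(1+\lambda)V_{k+1}=\lambda V_k+P_ks_k+(1+\lambda)R_k\nu_k,\tag{2.9}$$

$$P_{k+1}=\lambda c_k^t(V_{k+1}-V_k)-(1+\lambda)c_k^tR_k\nu_k,\tag{2.10}$$

$$D_kV_{k,i}=V_{k,i+1}-P_{k,i+1}F_k,\qquad 0\le i\le n-1.\tag{2.11}$$

**Proof.** For any matrix $X$ and vectors $f,c$ we have $\operatorname{adj}(X-fc^t)f=\operatorname{adj}(X)f$, by Cramer's rule, and $\det(X-fc^t)=\det X-c^t\operatorname{adj}(X)f$. Hence

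$$V_{k+1}=R_kF_{k+1},\qquad P_{k+1}=P_k-c_k^tV_{k+1}.$$

From $R_kD_k=\lambda R_k-P_kI$ and (2.6),

$$V_k=-(1+\lambda)R_ks_k+P_ks_k,\qquad V_{k+1}=R_k\nu_k-\lambda R_ks_k+P_ks_k.$$

Eliminating $R_ks_k$ gives (2.9). To obtain (2.10), multiply (2.9) by $c_k^t$, use $c_k^ts_k=1$, and substitute the resulting expression for $P_k$ in the formula for $P_{k+1}$. Finally, (2.11) follows by comparing coefficients in $(\lambda I-D_k)V_k=P_kF_k$. ∎

These identities give a short proof of Gay's theorem, in the uniform version that we shall need. See [12] for another explanation of the linear case.

**Lemma 2.2** (Gay [4])**.** *The rule $z_k=s_k$ guarantees the order $2^{1/2n}$.*

**Proof.** By (2.7), $\|D_{k+1}\|\le\|D_k\|+M\max\{e_k,e_{k+1}\}$. If $\|D_0\|+2Me_0\le1/4$, induction shows that (2.8) applies at every step. In particular $e_{k+1}\|c_k\|$ is bounded and $\nu_k=O(e_k^2)$.

Fix $m$. Using (2.10) and (2.9) alternately, we see by induction on $j$ that the coefficients of $\lambda^0,\dots,\lambda^{j-1}$ are $O(e_m^2)$ in $e_kP_k$ for $k\ge m+2j-1$, and in $V_k$ for $k\ge m+2j$. For $j=n$ this gives $F_{m+2n}=O(e_m^2)$. ∎

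## 3. Steps in general position

We first show that the classical hypothesis for the sequential secant method yields the classical estimate, whatever the vectors $z_k$ are.

**Theorem 3.1.** *Assume (2.1)–(2.5), $x^k\to x^*$ and $\sigma_k\ge\sigma>0$. Suppose that*

$$|\det(\hat s_k,\dots,\hat s_{k+n-1})|\ge d>0\quad\text{for all large } k.\tag{3.1}$$

*Then $e_{k+1}=O(e_ke_{k-n})$, and the R-order is at least $\tau_n$.*

**Proof.** Take $k$ large and let $\varepsilon=\max\{e_j:k\le j\le k+n+2\}$. Choose a unit vector $l$ orthogonal to the $n-1$ vectors $F_{k+2},\dots,F_{k+n}$.

By (2.5), the row $l^tB_j$ is the same for $j=k+1,\dots,k+n$. It therefore satisfies $n$ secant equations:

$$l^tB_{k+n}s_j=l^ty_j,\qquad k\le j\le k+n-1.$$

Thus $l^tD_{k+n}\hat s_j=O(\varepsilon)$ for these $j$, and (3.1) gives $l^tD_{k+n}=O(\varepsilon)$. By (2.6),

$$l^tF_{k+n+1}=O(\varepsilon\|s_{k+n}\|).\tag{3.2}$$

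As $\sigma_{k+n}\ge\sigma$, it follows that $l^tD_{k+n+1}=O(\varepsilon)$ too. The first identity in (2.6) now gives

$$l^ts_j=-l^tF_j+O(\varepsilon\|s_j\|),\qquad k+2\le j\le k+n+1.\tag{3.3}$$

Hence $l^t\hat s_j=O(\varepsilon)$ for $k+2\le j\le k+n$. Since $\varepsilon\to0$, condition (3.1) forces $|l^t\hat s_{k+n+1}|$ to stay away from zero. Then (3.2) and (3.3) yield

$$\|s_{k+n+1}\|=O(\varepsilon\|s_{k+n}\|).$$

So $\|s_{k+1}\|/\|s_k\|\to0$. This implies $e_k/\|s_k\|\to1$, and $\varepsilon=e_k$ for large $k$. The estimate follows, and the order is given by Theorem 9.2.9 of [13]. ∎

## 4. Initial data for which all updatings have the same order

Let $p\ge2$, and let $t>1$ be determined by

$$p=(t^{2n+1}+1)/(t+1).\tag{4.1}$$

The right side increases with $t$ for $t\ge1$, and $p=2$ corresponds to $t=\beta_n$. Put $b=t-1$.

We consider maps $F(x)=x+\varphi(x)$ that satisfy (2.1)–(2.3) with $x^*=0$ and, for some $K$ and all small $x$,

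$$\|\varphi(x)\|\le K\|x\|^p,\tag{4.2.a}$$

$$|u_n^t\varphi(x)|\ge\|x\|^p/K\quad\text{if }\operatorname{dist}(x,Ru_1)\le\|x\|/K.\tag{4.2.b}$$

We shrink $A$ so that these bounds and $\|\varphi(x)\|\le\|x\|/2$ hold on it. For fixed $0<\sigma\le1$ and $0\le\gamma<1$, the only condition on $z_k$ will be

$$\sigma_k\ge\sigma\min\{1,\ \rho_k,\ \|s_k\|^b\}^\gamma.\tag{4.3}$$

We shall keep $D_k$ near a nilpotent Jordan block. Every vector that contributes a leading term to (2.10) is then so nearly parallel to $s_k$ that the choice of $z_k$ is immaterial. The logarithms of the coefficients obey a linear recurrence, which we now describe.

Let

$$X_k=-\big(\ln\|V_{k,0}\|,\dots,\ln\|V_{k,n-1}\|;\ \ln|P_{k,1}|,\dots,\ln|P_{k,n}|\big).$$

Define a linear map $T$ on vectors $(v_0,\dots,v_{n-1};q_1,\dots,q_n)$ by

$$v'_{i-1}=q_i+v_0,\qquad q'_i=v_i-v_0,\qquad 1\le i\le n,$$

where $v_n$ stands for $pv_0$. Finally, put

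$$\pi_i=\frac{t^{2i}-1}{t+1},\qquad X^*=(1+t\pi_0,\dots,1+t\pi_{n-1};\ \pi_1,\dots,\pi_n).$$

These numbers satisfy

$$\pi_0=0,\qquad \pi_{i+1}=b+t^2\pi_i\ge b+t\pi_i,\qquad 1+t\pi_n=p.\tag{4.4}$$

**Lemma 4.1.** *$TX^*=tX^*$ and $\|T^k\|=O(t^k)$.*

**Proof.** The first claim follows from (4.4). For the second, consider an orbit of $T$, and let $S$ be the shift $k\mapsto k+1$. Then

$$v_i=S^2v_{i-1}-(S-1)v_0,\qquad q_i=Sv_{i-1}-v_0.$$

So every component is a fixed combination of shifts of $v_0$. By induction, $(S+1)v_i=(S^{2i+1}+1)v_0$. For $i=n$ this reads

$$v_0(k+2n+1)=p\,v_0(k+1)+(p-1)\,v_0(k).$$

This recurrence has non-negative coefficients and is satisfied by $t^k$. Hence $v_0(k)=O(t^k)$. ∎

Let $N$ be the matrix with $Nu_1=0$ and $Nu_{j+1}=u_j$, and fix $0<\eta<1/4$.

**Lemma 4.2.** *Assume (4.2). There are positive constants $r,\delta,h_*,C$ with the following property. Suppose that $x^k\in A$, $0<h\le h_*$,*

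$$\|D_k-\eta N\|\le r,\qquad \big\|X_k-|\ln h|\,X^*\big\|\le\delta|\ln h|,\tag{4.5}$$

*and that $z_k$ satisfies (4.3). Then $x^{k+1}\in A$, $X_{k+1}$ is finite, and*

$$\|X_{k+1}-TX_k\|\le C,\qquad \|D_{k+1}-D_k\|\le h^{(1-\gamma)b/2}.$$

**Proof.** Write $f\asymp g$ if $f/g$ lies between positive constants independent of $h$, $k$ and $z_k$. Write $f\lesssim h^\alpha$ if $f\le h^{\alpha-O(\delta)}$, and $f\approx h^\alpha$ if in addition $f\ge h^{\alpha+O(\delta)}$. The constants in $O(\delta)$ depend only on $n$ and $p$.

We make finitely many comparisons of exponents. Thus, if first $\delta$ and then $h_*$ are small enough, a term with a strictly larger exponent is negligible.

Take $r\le\eta/2$. Then $\|D_k\|\le1/2$, and $n-1$ singular values of $D_k$ are at least $\eta/2$. By (4.5),

$$\|V_{k,i}\|\approx h^{1+t\pi_i}\ \ (i<n),\qquad |P_{k,i}|\approx h^{\pi_i},\qquad e_k\asymp\|s_k\|\asymp\|F_k\|\approx h.$$

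In particular $x^{k+1}\in A$, and $\nu_k=\varphi(x^{k+1})-\varphi(x^k)=O(e_k^p)$.

*a) The coefficients of $V_{k+1}$.* By (2.9),

$$V_{k+1,i-1}=P_{k,i}s_k+V_{k,i}-V_{k+1,i}+O(e_k^p),\qquad 1\le i\le n.$$

The first term on the right has exponent $1+\pi_i$, which is less than $p$. For $i=n$ the next two terms vanish. For $i<n$ they have the larger exponents $1+t\pi_i$ and, by downward induction, $1+\pi_{i+1}$. Therefore

$$\|V_{k+1,i-1}\|\asymp|P_{k,i}|\,\|F_k\|\approx h^{1+\pi_i},\qquad 1\le i\le n.\tag{4.6}$$

For $i=1$ this gives $\rho_k\approx h^b$. Then (4.3) yields

$$\|c_k\|\lesssim h^{-1-\gamma b},\qquad \|D_{k+1}-D_k\|=\|F_{k+1}\|\,\|c_k\|\lesssim h^{(1-\gamma)b},\tag{4.7}$$

which proves the last assertion of the lemma.

*b) The action of $c_k$.* Call a vector $v\ne0$ *almost null* if $\|D_kv\|/\|v\|\lesssim h^b$. The step $s_k$ is almost null, because $D_ks_k=\nu_k-F_{k+1}$. So is each $V_{k,i}$ with $i<n$, by (2.11) and $\pi_{i+1}-t\pi_i\ge b$.

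An almost null vector makes an angle $\lesssim h^b$ with the line of the last right singular vector of $D_k$, and hence also with the line of $s_k$. Since $c_k^ts_k=1$ and $\gamma<1$, (4.7) gives

$$|c_k^tv|\asymp\|v\|/\|s_k\|\quad\text{for every almost null } v.\tag{4.8}$$

*c) The coefficients $P_{k+1,i}$ for $1\le i<n$.* By (2.10),

$$P_{k+1,i}=-c_k^tV_{k,i}+c_k^tV_{k+1,i}+O(\|c_k\|e_k^p).$$

By (4.8), the first term has exponent $t\pi_i$. By (4.6) and (4.7), the others have exponents at least $\pi_{i+1}-\gamma b$ and $t\pi_n-\gamma b$. Both are at least $t\pi_i+(1-\gamma)b$. Hence

$$|P_{k+1,i}|\asymp\|V_{k,i}\|/\|F_k\|.\tag{4.9}$$

*d) The last coefficient.* By (2.10), $P_{k+1,n}=-c_k^tW$, where $W=R_k(0)\nu_k$.

The vector $F_k$ is almost null, so $\eta\|NF_k\|\le(r+o(1))\|F_k\|$ as $h\to0$. Also $x^k=F_k+O(e_k^p)$, and $\|Nx\|=\operatorname{dist}(x,Ru_1)$. For small $r$, the point $x^k$ therefore lies in the cone of (4.2.b).

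By a), $\nu_k=-\varphi(x^k)+o(e_k^p)$. Moreover $R_k(0)=\eta^{n-1}u_1u_n^t+O(r)$. So $\|W\|\asymp e_k^p$ if $r$ is small in terms of $n$, $\eta$ and $K$. As $D_kW=-P_{k,n}\nu_k$ and $\pi_n\ge b$, the vector $W$ is almost null. By (4.8),

$$|P_{k+1,n}|\asymp\|F_k\|^{p-1}.\tag{4.10}$$

Taking logarithms in (4.6), (4.9) and (4.10) gives $X_{k+1}=TX_k+O(1)$. ∎

**Proposition 4.1.** *Assume (4.2), and fix $\sigma$ and $\gamma$. Every neighbourhood of $(0,I)$ contains a non-empty open set of pairs $(x^0,B_0)$ with the following property. For every choice of the $z_k$ that satisfies (4.3), the iteration is well defined and converges to $0$ with R-order exactly $t$. The lines spanned by the steps converge to a single line.*

**Proof.** Take $\eta$ small, $a$ large and $h=\exp(-a)$. Using the local inverse of $F$, define the initial data by

$$D_0=\eta N-\sum_{i=1}^n\eta^{1-i}h^{\pi_i}u_iu_1^t,\qquad F_0=\sum_{i=0}^{n-1}h^{1+t\pi_i}u_{i+1}.$$

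They lie in the given neighbourhood.

The first row of an adjugate does not depend on the first column of the matrix. Hence $u_1^tR_0(\lambda)=\sum_{i<n}\eta^i\lambda^{n-1-i}u_{i+1}^t$, and so

$$P_{0,i}=h^{\pi_i},\qquad u_1^tV_{0,i}=\eta^ih^{1+t\pi_i}.$$

Every vector $v$ satisfies $\|v\|=O(|u_1^tv|+\|D_0v\|)$. By (2.11), (4.4) and downward induction on $i$, it follows that $\|V_{0,i}\|\asymp h^{1+t\pi_i}$. Thus, for large $a$,

$$\|X_0-aX^*\|<C_0,\qquad\|D_0-\eta N\|<r/2,$$

with $C_0$ independent of $a$. These inequalities hold on an open set of initial data. Consider any run that starts in this set.

We claim that (4.5) holds at every step $k$, with $h_k=\exp(-at^k)$ in place of $h$. Suppose that it holds at all steps before $k$. Lemmas 4.1 and 4.2 give

$$\|X_k-at^kX^*\|\le C_0\|T^k\|+C\sum_{j<k}\|T^j\|\le C_1t^k,\tag{4.11}$$

with $C_1$ independent of $a$ and $k$. They also give

$$\|D_k-\eta N\|\le r/2+\sum_{j\ge0}h_j^{(1-\gamma)b/2}.$$

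Choose $a$ so large that $h_0\le h_*$, $C_1\le\delta a$, and the last sum is at most $r/2$. The claim follows by induction.

The first component of (4.11) shows that $-\ln\|F_k\|\asymp t^k$, so the R-order is $t$. Finally, $D_k$ converges to a matrix $D_\infty$ of rank at least $n-1$, and $D_k\hat s_k\to0$. So the kernel of $D_\infty$ is a line, and the lines of the steps converge to it. ∎

**Theorem 4.1.** *Let $F$ be of class $C^2$ and satisfy (2.1)–(2.3). Suppose that*

$$J(x^*)^{-1}F''(x^*)(u,u)\ \text{ is not a multiple of } u,\ \text{ for some } u\in R^n.\tag{4.12}$$

*Let $0<\sigma\le1$ and $0\le\gamma<1$. Then:*

*a) Every neighbourhood of $(x^*,J(x^*))$ contains a non-empty open set of initial data from which all iterations (2.4), (2.5) with*

$$\sigma_k\ge\sigma\min\{1,\rho_k\}^\gamma$$

*are well defined and converge to $x^*$ with R-order exactly $\beta_n$.*

*b) If $n\ge4$, the method of Gay and Schnabel with tolerance $\sigma$, started in this set, has R-order less than $2^{1/(n+1)}$. It is not $(n+1)$-step Q-quadratically convergent there.*

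**Proof.** Normalize so that $x^*=0$ and $J(0)=I$. An orthogonal change of coordinates preserves the $\sigma_k$. By (4.12) we can choose it so that $u_n^tF''(0)(u_1,u_1)\ne0$. Taylor's formula gives (4.2) with $p=2$, and a) follows from Proposition 4.1.

For $t=2^{1/(n+1)}$ we have $t^{2n+1}-2t-1=(4-t-2t^2)/t$. This is positive if $t\le2^{1/5}$. Hence $\beta_n<2^{1/(n+1)}$ for $n\ge4$. Since $(n+1)$-step Q-quadratic convergence implies R-order at least $2^{1/(n+1)}$, b) follows. ∎

Condition (4.12) excludes only a proper linear subspace of the possible second derivatives. It holds, for example, for $F(x)=x+x_1^2u_n$. Note also that $\beta_n^{2n}=2+1/\beta_n<3$.

## 5. An updating with vanishing tolerance

We now carry along a positive definite matrix $C_k$ which bounds the error of $B_k$ in each direction. This device goes back to Thomas [15], and the use of its determinant is familiar from least squares estimation (see [8]). The difficulty here is to account for the steps at which the tolerance forbids the update suggested by $C_k$.

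Fix $0<\theta\le1$ and let $C_0=I$. The function $\psi(r)=r(1-\ln r)$ increases on $(0,1]$ and satisfies $r\le\psi(r)\le1$. Put

$$\varepsilon_k=\psi(\min\{1,\|s_k\|\}),\qquad q_k=(\hat s_k^tC_k\hat s_k)^{1/2},\tag{5.1.a}$$

$$z_k=\begin{cases}C_ks_k&\text{if } q_k>\max\{\varepsilon_k^\theta,\rho_k\}\quad\text{(a weighted step)},\\ s_k&\text{otherwise}\quad\text{(a Broyden step)}.\end{cases}\tag{5.1.b}$$

With $w_k=\|s_k\|c_k$ and $\Pi_k=I-\hat s_kw_k^t$, set

$$C_{k+1}=\Pi_k^tC_k\Pi_k+\varepsilon_k^2w_kw_k^t.\tag{5.1.c}$$

This rule costs $O(n^2)$ additional operations per step. It uses no additional value of $F$ and no constant of the problem. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

**Lemma 5.1.** *In every run of (5.1), $0<C_k\le I$ and*

$$\sigma_k\ge\min\{1,\|s_k\|\}^\theta,\qquad\sigma_k\ge\min\{1,\rho_k\}.$$

**Proof.** Positive definiteness follows from $v=\Pi_kv+(w_k^tv)\hat s_k$. At a Broyden step, $\Pi_k$ is the orthogonal projection along $w_k=\hat s_k$. So $C_{k+1}\le I$ and $\sigma_k=1$. At a weighted step, $w_k=C_k\hat s_k/q_k^2$ and $q_k>\varepsilon_k$, whence

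$$C_{k+1}=C_k-(q_k^2-\varepsilon_k^2)w_kw_k^t\le C_k,\qquad \det C_{k+1}=(\varepsilon_k/q_k)^2\det C_k.\tag{5.2}$$

Also $\sigma_k=q_k^2/\|C_k\hat s_k\|\ge q_k$, because $C_k^2\le C_k$. The bounds now follow from (5.1.b). ∎

**Proposition 5.1.** *Assume (2.1)–(2.3). If $e_0$ and $\|B_0-J(x^*)\|$ are small enough, uniformly in the sense of Section 2, the iteration with (5.1) is well defined. It either stops at $x^*$ or converges to $x^*$ Q-superlinearly. In the second case $C_k\ge\varepsilon_k^2I$, $C_{k+1}\ge\frac12\varepsilon_k^2I$, and*

$$\varepsilon_{k+1}\le q_k\varepsilon_k\ \text{ at a weighted step},\qquad \varepsilon_{k+1}\le\varepsilon_k^{1+\theta}\ \text{ at a Broyden step}.\tag{5.3}$$

**Proof.** Let $|v|_k=(v^tC_kv)^{1/2}$, so that $|v|_{k+1}^2=|\Pi_kv|_k^2+\varepsilon_k^2(w_k^tv)^2$. By (2.7), the Cauchy–Schwarz inequality and induction,

$$\|D_kv\|\le\kappa_k|v|_k,\qquad\text{where}\quad \kappa_k^2=\|D_0\|^2+\sum_{j<k}\Big(\frac{\|\nu_j\|}{\varepsilon_j\|s_j\|}\Big)^2.$$

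Fix a small $\kappa\le1/4$. As long as $\kappa_j\le\kappa$, (2.8) applies, and

$$\frac{\|\nu_j\|}{\varepsilon_j\|s_j\|}\le\frac{2M}{1-\ln\|s_j\|}\le\frac{2M}{|\ln e_0|+j\ln2}.$$

The sum of the squares of these bounds tends to zero with $e_0$. For small $e_0$ and $\|D_0\|$, therefore, $\kappa_k\le\kappa$ for all $k$. The iteration is well defined, and $e_{k+1}\le e_k/2$.

Put $g_k=\max\{q_k,\varepsilon_k\}$. By (2.6), $\|F_{k+1}\|\le2\kappa g_k\|s_k\|$, and hence $\|s_{k+1}\|\le3\kappa g_k\|s_k\|$. Since $\|s_k\|\le g_k\le1$, for small $\kappa$ we get

$$\varepsilon_{k+1}\le\psi(3\kappa g_k\|s_k\|)\le3\kappa(2-\ln3\kappa)\,g_k\varepsilon_k\le\tfrac12g_k\varepsilon_k.\tag{5.4}$$

If $\kappa$ is small in terms of the condition number of $J(x^*)$, we also have $\rho_k<g_k$ for the original, unnormalized system. The test in (5.1.b) then reduces to $q_k>\varepsilon_k^\theta$, and (5.3) follows from (5.4).

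If $C_k\ge\varepsilon_k^2I$, then

$$\varepsilon_k\|v\|\le|\Pi_kv|_k+\varepsilon_k|w_k^tv|\le\sqrt2\,|v|_{k+1}.$$

So $C_{k+1}\ge\frac12\varepsilon_k^2I\ge\varepsilon_{k+1}^2I$, which proves the lower bounds by induction.

Finally, both kinds of step satisfy $\operatorname{tr}C_{k+1}\le\operatorname{tr}C_k-q_k^2+\varepsilon_k^2$. Thus $\sum q_k^2<\infty$ and $g_k\to0$, and the convergence is Q-superlinear. ∎

Let $a_k=-\ln\varepsilon_k$. Denote the indices of the weighted steps by $k_0<k_1<\dots$, and the number of weighted steps before $k$ by $i(k)$.

**Proposition 5.2.** *In a non-terminating run as in Proposition 5.1,*

$$a_k\ge a_0-n+\sum_{0\le j<i(k)-n}a_{k_j}+\theta\sum_{\substack{j<k\\ j\text{ Broyden step}}}a_j.\tag{5.5}$$

**Proof.** For $\alpha\ge0$, let $Z_k(\alpha)$ be the number of eigenvalues of $C_k$ that are smaller than $\exp(-2\alpha)$. Then

$$\int_0^\infty Z_k(\alpha)\,d\alpha=-\tfrac12\ln\det C_k.$$

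At a Broyden step, the eigenvalues of $C_{k+1}$ are $\varepsilon_k^2$ and those of the compression of $C_k$ to $s_k^\perp$. Interlacing and $C_k\ge\varepsilon_k^2I$ show that $Z_{k+1}\ge Z_k$.

At a weighted step, (5.2) and interlacing show that $Z_{k+1}(\alpha)-Z_k(\alpha)$ is $0$ or $1$. It is $0$ for $\alpha\ge a_k+1$, because $C_{k+1}\ge\frac12\varepsilon_k^2I$. By (5.2), its integral is $a_k+\ln q_k$.

Consequently, the first $i$ weighted steps together increase $Z(\alpha)$ by at most

$$\min\big\{n,\ \#\{j<i:\ a_{k_j}+1>\alpha\}\big\}.$$

Integrating, and using the fact that $a_k$ increases, we obtain

$$\sum_{j<i}(a_{k_j}+\ln q_{k_j})\le\sum_{\max\{0,i-n\}\le j<i}(a_{k_j}+1).$$

Hence $-\sum_{j<i}\ln q_{k_j}\ge\sum_{0\le j<i-n}a_{k_j}-n$. By (5.3), $a_{j+1}-a_j$ is at least $-\ln q_j$ at a weighted step and at least $\theta a_j$ at a Broyden step. Summation gives (5.5). ∎

Write $\tau=\tau_n$, and define

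$$\omega=\tau^{-n-1}=1-1/\tau,\qquad\theta_n=\tau^{1+n\omega}-1.$$

Then $\ln(1+\theta_n)=-\omega\ln\omega-(1-\omega)\ln(1-\omega)\le\ln2$, so $\theta_n\le1$. Since $\omega\sim(\ln n)/n$, we have $\theta_n\sim(\ln n)^2/n$.

**Theorem 5.1.** *For $0<\theta\le1$, the rule (5.1) guarantees the order $t$ given by*

$$\frac1{\ln t}=\frac1{\ln\tau_n}+\max\Big\{0,\ \frac1{\ln(1+\theta)}-\frac1{\ln(1+\theta_n)}\Big\}.\tag{5.6}$$

*In particular, it guarantees the order $\tau_n$ if $\theta_n\le\theta\le1$.*

**Proof.** Start so near the solution that $a_0\ge2n+1$. Define $L_0=1$ and

$$L_{k+1}=(1+\theta)L_k\ \text{ at a Broyden step},\qquad L_{k+1}=L_k+\Lambda_{i-n}\ \text{ if } k=k_i.$$

Here $\Lambda_j=L_{k_j}$ for $j\ge0$, and $\Lambda_j=1$ for $j<0$. Summing the increments and comparing with (5.5), we get $a_k\ge L_k$ by induction.

With $i=i(k)$, put

$$\Phi_k=\ln(L_k\tau^{-i})+\omega\sum_{j=i-n}^{i-1}\ln(\Lambda_j\tau^{-j}).$$

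A Broyden step increases $\Phi_k$ by $\ln(1+\theta)$. At a weighted step,

$$L_{k+1}\tau^{-i-1}=(1-\omega)\,\Lambda_i\tau^{-i}+\omega\,\Lambda_{i-n}\tau^{-(i-n)},$$

so $\Phi_{k+1}\ge\Phi_k$ by concavity of the logarithm. Since $L_k$ increases, we also have $\Phi_k\le(1+n\omega)\ln(L_k\tau^{-i})+O(1)$.

Let $m=k-i$ be the number of Broyden steps before $k$. These facts give

$$i+m\,\frac{\ln(1+\theta)}{\ln(1+\theta_n)}\le\frac{\ln L_k}{\ln\tau}+O(1).$$

Clearly also $m\ln(1+\theta)\le\ln L_k$. Combining the two inequalities, we get $k=i+m\le\ln L_k/\ln t+O(1)$. Hence $\liminf a_k^{1/k}\ge t$, and the result follows from $e_k\le2\varepsilon_k$. ∎

## 6. The best order for a given tolerance

The number $\tau_n$ is known as the natural limit for secant methods (see [6], [7]). We need this for arbitrary rules, so we include a proof.

**Proposition 6.1.** *No rule guarantees an order greater than $\tau_n$.*

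**Proof.** Let $c>0$ be small, $r_{-n}=\dots=r_0=c$, and $r_{k+1}=c\,2^{-k}r_kr_{k-n}$. Then $|\ln r_k|=O(\tau_n^k)$, and $\sum_{j>k}r_j\le r_k/2$ for $k\ge0$. Take $x^0=cu_1$ and $B_0=I$.

We construct smooth maps $F^{(k)}$ with zeros $p_k$, and affine hyperplanes $H_k$, such that:

- $x^0,\dots,x^k$ are the iterates of the rule for $F^{(k)}$;
- $H_k$ contains every iterate $x^j$ with $k-n<j\le k$;
- $\operatorname{dist}(p_k,H_k)\ge r_k$.

Begin with $F^{(0)}(x)=x$, $p_0=0$ and $H_0=\{x:x_1=c\}$.

The values of $F^{(k)}$ at $x^0,\dots,x^k$ determine $x^{k+1}$. If the iteration breaks down instead, we stop and take $F=F^{(k)}$. Otherwise choose $H_{k+1}$ through the required points, of which there are at most $n$. Obtain $p_{k+1}$ by moving $p_k$ a distance $r_{k+1}$ along the normal, away from $H_{k+1}$. Then $\operatorname{dist}(p_{k+1},H_j)\ge r_j/2$ for all $j\le k$.

Let $d_k$ be the signed distance to $H_k$. Let $\chi$ be a fixed smooth function with $\chi(0)=1$ and support in $\|x\|<1/2$. Put

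$$F^{(k+1)}(x)=F^{(k)}(x)-\frac{d_k(x)}{d_k(p_{k+1})}\ \chi\Big(\frac{x-p_{k+1}}{r_{k-n}}\Big)\,F^{(k)}(p_{k+1}).$$

This map vanishes at $p_{k+1}$. It agrees with $F^{(k)}$ at each $x^j$ with $j\le k$, because $d_k$ vanishes there if $j>k-n$, and the factor $\chi$ vanishes there if $j\le k-n$.

Inductively, the derivative of $F^{(k)}$ has norm at most 2, so $\|F^{(k)}(p_{k+1})\|\le2r_{k+1}$. Also $|d_k(p_{k+1})|\ge r_k/2$. The $C^2$-norm of the correction is therefore

$$O\big(r_{k+1}/(r_kr_{k-n})\big)=O(c\,2^{-k}).$$

For small $c$ this preserves the bound on the derivative, and $F^{(k)}$ converges to a map $F$ within $O(c)$ of the identity in $C^2$. Its zero is $x^*=\lim p_k$, the rule generates the same iterates for it, and $e_k\ge r_k/2$.

Thus the iteration breaks down, fails to converge to $x^*$, or has R-order at most $\tau_n$. In every case $e_0$ and $\|B_0-J(x^*)\|$ are $O(c)$, and $c$ is arbitrarily small. ∎

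**Theorem 6.1.** *Let $n\ge2$.*

*a) For $\gamma\ge0$, consider the rules that satisfy $\sigma_k\ge\sigma\min\{1,\rho_k\}^\gamma$ with some $\sigma>0$. If $\gamma<1$, the supremum of the orders that they guarantee lies between $2^{1/2n}$ and $\beta_n<3^{1/2n}$. If $\gamma\ge1$, it equals $\tau_n$ and is attained.*

*b) For $\theta\ge0$, let $t_n(\theta)$ be the corresponding supremum for the rules that satisfy $\sigma_k\ge\sigma\min\{1,\|s_k\|\}^\theta$ with some $\sigma>0$. Put*

$$\bar t_n(\theta)=\min\big\{\tau_n,\ \max\{\beta_n,\ 1+\theta\}\big\}.$$

*Then*

$$\tfrac12\ln\bar t_n(\theta)\le\ln t_n(\theta)\le\ln\bar t_n(\theta),$$

*and $t_n(\theta)=\tau_n$ for $\theta\ge\theta_n$.*

*c) Let $n\to\infty$ with $\theta=\theta(n)\ge\beta_n-1$. If $n\theta/\ln n$ tends to $0$ or to $\infty$, then $\ln t_n(\theta)/\ln\bar t_n(\theta)\to1$.*

**Proof.** a) For $\gamma<1$, use Lemma 2.2 and Theorem 4.1. For $\gamma\ge1$, the rule (5.1) with $\theta=1$ is admissible by Lemma 5.1. Theorem 5.1 and Proposition 6.1 complete the argument.

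b) Take any $t\ge\beta_n$ with $t>1+\theta$, and define $p\ge2$ by (4.1). The map

$$F(x)=x+|x_1|^pu_n$$

satisfies (2.1)–(2.3) and (4.2) on the unit ball. Every admissible rule satisfies (4.3) with $\gamma=\theta/(t-1)<1$. Proposition 4.1 gives $t_n(\theta)\le t$. Together with Proposition 6.1, this proves the upper bound.

If $1+\theta<\beta_n$, the lower bound follows from Lemma 2.2, since $2^{1/2n}>\beta_n^{1/2}$. Otherwise, use (5.1) with the parameter $\min\{\theta,1\}$. Formula (5.6) gives $t_n(\theta)\ge\tau_n$ for $\theta\ge\theta_n$, and for every $\theta>0$ it gives

$$\frac1{\ln t_n(\theta)}\le\frac1{\ln\tau_n}+\frac1{\ln(1+\theta)}.\tag{6.1}$$

When $1+\theta\ge\beta_n$, the larger of the two terms on the right is $1/\ln\bar t_n(\theta)$. This proves the lower bound.

c) Since $\ln\tau_n\sim(\ln n)/n$, under either hypothesis one of the two terms in (6.1) is negligible compared with the other. ∎

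## 7. Final remarks

Theorem 4.1 is consistent with the result of [11]. On the runs constructed in Section 4 the steps become parallel. The method of Gay and Schnabel then restarts at every sufficiently late iteration, so the hypothesis of complete cycles fails. That hypothesis cannot be removed. It is, however, weaker than (3.1), and Theorem 3.1 does not contain the theorem of [11].

The threshold $\gamma=1$ has a simple meaning. While $B_k$ and its inverse are bounded, the size of the update is comparable to $\rho_k/\sigma_k$. For $\gamma<1$ the convergence itself makes the updates summable on these runs, so a nilpotent error in $B_0$ is never removed. For $\gamma=1$, a good step may still be followed by a correction of fixed size.

Several questions are not settled here. We have not decided Gay's conjecture for $n=2$ and $n=3$. The open sets of Theorem 4.1 are small, and we make no claim about most initial data or about the special choice $B_0=J(x^0)$. Finally, we have not found the exact value of $t_n(\theta)$ for $\theta<\theta_n$.

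## References

[1] C.G. BROYDEN (1965), A class of methods for solving nonlinear simultaneous equations, Mathematics of Computation, 19, 577–593.

[2] C.G. BROYDEN, J.E. DENNIS and J.J. MORÉ (1973), On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl., 12, 223–245.

[3] M. CHUPIN, M.-S. DUPUY, G. LEGENDRE and É. SÉRÉ (2021), Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations, ESAIM Math. Model. Numer. Anal., 55, 2785–2825.

[4] D.M. GAY (1977), Some convergence properties of Broyden's method, Working Paper No 175, National Bureau of Economic Research; also SIAM J. Numer. Anal., 16 (1979), 623–630.

[5] D.M. GAY and R.B. SCHNABEL (1977), Solving systems of nonlinear equations by Broyden's method with projected updates, Working Paper No 169, National Bureau of Economic Research.

[6] A. GRIEWANK, S. SCHLENKRICH and A. WALTHER (2006), A quasi-Newton method with optimal r-order without independence assumption, MATHEON preprint, Berlin.

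[7] J. JANKOWSKA (1979), Theory of multivariate secant methods, SIAM J. Numer. Anal., 16, 547–562.

[8] T.L. LAI and C.Z. WEI (1982), Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Annals of Statistics, 10, 154–166.

[9] F. MANNEL (2021), On the order of convergence of Broyden's method, Calcolo, 58.

[10] F. MANNEL, On the convergence of the Broyden-like method and the Broyden-like matrices, preprint, University of Graz.

[11] J.M. MARTÍNEZ (1978), On the order of convergence of Broyden-Gay-Schnabel's method, Comment. Math. Univ. Carolinae, 19, 107–118.

[12] D.P. O'LEARY (1995), Why Broyden's nonsymmetric method terminates on linear equations, SIAM J. Optimization, 5, 231–235.

[13] J.M. ORTEGA and W.C. RHEINBOLDT (1970), Iterative solution of nonlinear equations in several variables, Academic Press, New York.

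[14] G. SCHULLER (1974), On the order of convergence of certain quasi-Newton methods, Numerische Mathematik, 23, 181–192.

[15] S.W. THOMAS (1975), Sequential estimation techniques for quasi-Newton algorithms, Ph.D. thesis, Cornell University.
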